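# Worst-Case Capacity of Wireless Computing Networks with Multi-Packet Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless computing network exploits receiver diversity by letting the channel decide where each packet goes. A service function, however, can run only when all input packets of a request are at one node. We determine how much of the usual flow capacity survives this requirement in the worst case over networks. The model has tree-structured services with black-box functions, orthogonal packet broadcast channels that are i.i.d. over time, and free delayed reception feedback.

Fix a service of width $k$ (for a chain, the largest number of packets in a function's input), and let each function have at most $P$ possible hosts. Single-copy routing loses a factor of exactly $(1+(k-1)P)/k$. Multi-copy routing loses $\Theta(P^{1-1/k})$ when intermediate results fit in one packet. With arbitrary packet-level coding, the loss is $(1-1/k+o(1))\ln P$ as $P\to\infty$. XOR coding at the nodes that produce data guarantees this last factor on every network. The matching converse covers nonlinear codes and hosts chosen after the whole channel history is known. Thus, even for two-packet inputs, no packet-level code can guarantee a constant fraction of the flow capacity.

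## I. Introduction

Augmented information services, such as real-time vision and sensor fusion, pass source data through functions hosted inside the network. In a wireless network, the choice of host is coupled to the channel, because a transmitter learns who received a packet only after sending it.

Neely and Urgaonkar [2] showed that choosing the next forwarder after each transmission is throughput-optimal among routing policies. Feng, Llorca, Tulino and Molisch [1] extended this approach to service chains and layered transmission. They describe the capacity region by flow conservation and find that one copy of each information unit suffices. In their model, each unit can be processed on its own, wherever it lands.

Functions with several inputs have been studied when link states are known in advance. Shah, Dey and Manjunath [3] gave flow formulations for computation trees in wired networks. Li et al. [4] recently proved that bringing together the inputs of a request does not shrink the capacity region, for a controller that observes the current link states.

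These works leave open what happens when inputs must meet *and* the channel is learned late. The question arises even for one function, since a video frame spans many packets. Suppose each transmission reaches one of 100 servers at random, and any server can process a ten-packet frame. Flow conservation charges 10 transmissions per frame. We show that the best single-copy policy needs 901, that a code needs fewer than 48, and that every code needs more than 30.

For *fixed* destinations, this channel is a symmetric broadcast erasure channel with feedback. Its capacity is due to Wang [5] and to Gatzianas, Georgiadis and Tassiulas [6]. Kannan and Viswanath [8] used such codes to approach cut bounds within logarithmic factors. Our problem differs because the policy chooses each destination, possibly after seeing all receptions. The converses of [5], [6] do not cover this freedom, which for one-packet requests removes the loss altogether. Song and Fragouli [9] studied a related freedom, the choice of which messages to deliver, for two receivers.

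Under the packet-level model of Section II, our contributions are as follows.

1. We find the worst-case ratio of flow capacity to achievable throughput. It is exact for single-copy routing and asymptotically exact for arbitrary codes. For multi-copy routing we find its order when intermediate results are single packets.
2. We prove a converse for broadcasting with freely chosen receivers. To first order in $\ln P$, this freedom saves the delivery cost of exactly one packet per request.
3. We give a leader–follower algorithm that attains the optimal guarantee on every multi-hop network. For a fixed service, it is also within a factor $O(\ln P)$ of the best code for that network.

Section II describes the model and Section III states the main theorem. Section IV constructs the algorithms, Section V states their guarantees and the converse, and Section VI concludes. Proofs are in the appendices.

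## II. System Model

### A. Network and Wireless Transmission Model

There are finite sets of nodes $\mathcal N$ and *ports* $\mathcal E$. Port $e$ belongs to node $i(e)$ and sends one packet, of a fixed number of bits, per timeslot. In slot $t$ the packet is decoded by a random set $S_e(t)\subseteq\mathcal N$. Other nodes obtain nothing from it.

The vector $(S_e(t))_e$ is i.i.d. over time, with arbitrary dependence between ports. It is unknown before the transmission. The broadcast approach of [1], with fixed layer rates and powers, corresponds to several ports at one node with nested receiver sets.

### B. Service Model

A service is a rooted tree with $M\ge2$ vertices, called *items*. The root is $o$, and $m^+$ denotes the parent of $m$. A leaf is source data, and every other vertex is the output of a function of its children. For each request, item $m$ consists of $\xi_m\ge1$ packets, said to be of *commodity* $m$. The root item must reach a destination $d$.

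Set $k_m=\xi_m$ for a leaf, and $k_m=\max\{\xi_m,\sum_{c:c^+=m}k_c\}$ for any other non-root item. The *width* of the service is
$$k=\sum_{c:\,c^+=o}k_c .$$
Equivalently, $k$ is the largest total size of a *section*, meaning a set of non-root items that meets each leaf-to-root path exactly once.

### C. Computing Model

Function $m$ takes $\omega_m>0$ operations and can run at the nodes of a set $\mathcal P_m$, with $|\mathcal P_m|\le P$. For a leaf, $\mathcal P_m$ consists of its source node and $\omega_m=0$. Node $v$ performs $R_v<\infty$ operations per slot.

Functions are black boxes. The payloads of all items of all requests are independent uniform strings. Executing a function gives the host its output payload. Execution is allowed only if the host can decode all input items of that request.

### D. Communication Protocol

All nodes share a *control history*, consisting of the past receiver sets and common random bits. It is independent of the payloads, and it determines every decision other than the contents of packets. We consider three nested classes of policies.

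- **Single-copy (sc).** Packets are uncoded. After a transmission, exactly one node keeps the packet. Each function runs once per request.
- **Multi-copy (mc).** Packets are uncoded, but copies may be kept anywhere and functions may run at several hosts.
- **Coded.** A packet may be any function of everything its sender holds, across all requests. Functions may run at several hosts.

### E. Network Objective

Request $r$ is released in slot $\lceil r/\lambda\rceil$. A policy *supports* rate $\lambda$ if the expected number of requests completed by slot $t$ is $\lambda t-o(t)$. The suprema of the supported rates are $\lambda_{\rm sc}\le\lambda_{\rm mc}\le\lambda_{\rm code}$.

## III. Wireless Computing Network Capacity

We first write the flow constraints of [1] for this model, scheduling each port separately and omitting costs. The variables are:

- $x_m(v)\ge0$, the rate at which item $m$ is created at $v$. It vanishes outside $\mathcal P_m$, and $\sum_vx_m(v)=\lambda$. We set $x_{o^+}(v)=\lambda\mathbf 1\{v=d\}$.
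- $\beta_{e,m}\ge0$, the fraction of slots in which port $e$ carries commodity $m$.
- $\eta_{e,m}(\cdot\mid S)$, the distribution of the next holder on $S\cup\{i(e)\}$.

The *flow capacity* $\lambda_{\rm flow}$ is the largest $\lambda$ such that, for all $m,v,e$,
$$\xi_mx_m(v)+\sum_e\beta_{e,m}\,\mathbb E\,\eta_{e,m}(v\mid S_e)=\xi_mx_{m^+}(v)+\sum_{e:\,i(e)=v}\beta_{e,m},\tag{1}$$
$$\sum_m\beta_{e,m}\le1,\qquad\sum_m\omega_mx_m(v)\le R_v.\tag{2}$$
These constraints count packets without regard to the requests they belong to.

Fix the service. For each class $*$, let $\rho_*(P)$ be the supremum of $\lambda_{\rm flow}/\lambda_*$. The supremum is over all networks, source and destination locations, and host sets of size at most $P$, subject to $\lambda_{\rm flow}>0$.

**Theorem 1.** *In the model of Section II, every service with $M$ items and width $k$ satisfies the following.*

*(a) For all $P\ge1$,*
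$$\rho_{\rm sc}(P)=\frac{1+(k-1)P}{k}.$$

*(b) For all $P\ge1$, $\rho_{\rm mc}(P)\ge P^{1-1/k}/(4k)$. If every non-root function outputs one packet, then also $\rho_{\rm mc}(P)\le32(M+k)P^{1-1/k}$.*

*(c) As $P\to\infty$ with the service fixed,*
$$\rho_{\rm code}(P)=\Big(1-\frac1k\Big)\ln P+O\big(\sqrt{\ln P\,\ln\ln P}\big).$$

*The same statements hold if the supremum is restricted to networks with mutually independent links.*

*Proof.* See Appendix A. ∎

For $k=1$ there is no loss, in agreement with [1]. For $k\ge2$, two conclusions of [1] cease to hold. Flow conservation no longer describes the achievable rates within any constant factor. Single-copy routing is also no longer optimal among uncoded policies: for one function with a $k$-packet input, replication gains a factor of order $P^{1/k}$ on the network of Appendix A.

## IV. Wireless Computing Network Control Algorithms

### A. Walks and Placements

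Fix an optimal solution of (1)–(2). Put $\mu_m=x_m/\lambda_{\rm flow}$, and let $O_m(v)$ be the common value of the two sides of (1).

A *walk* of commodity $m$ moves one packet. At node $v$, it stops with probability $\xi_mx_{m^+}(v)/O_m(v)$. With probability $\beta_{e,m}/O_m(v)$, it is sent on port $e$ of $v$, and its next holder is drawn from $\eta_{e,m}$. Let $K_m(u,v)$ be the probability that a walk from $u$ stops at $v$. Lemma B.1 shows that $\mu_mK_m=\mu_{m^+}$.

A *random placement* $(V_m)_m$ is generated as follows. Draw $V_o$ from $\mu_o$. Given $V_{m^+}=v$, set $V_m=u$ with probability $\mu_m(u)K_m(u,v)/\mu_{m^+}(v)$, independently for siblings. This is a Markov field on the tree. It can therefore also be generated from any leaf, by moving up with the kernels $K_m$ and down with the reversed kernels.

### B. The Leader–Follower Algorithm

One round serves a batch of requests.

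1. Choose a *leader path* by descending from the root, selecting each child $c$ with probability proportional to $k_c$.
2. For each non-root item $m$ on this path, from the leaf upward, do the following for all requests.
   - Send the first packet of $m$ on a walk. Its endpoint is $V_{m^+}$.
   - Draw the placements in the other subtrees of $m^+$, conditionally on $V_{m^+}$.
   - Evaluate those subtrees from the bottom up, *delivering* each item $c$ from $V_c$ to $V_{c^+}$.
   - Deliver the other $\xi_m-1$ packets of $m$ to $V_{m^+}$, and execute $m^+$.
3. Send the packets of the root item on walks, all of which stop at $d$.

Delivery to a prescribed node has two implementations.

**Single-copy delivery to $v$.** Draw the next action as in a walk. Accept a stop only at $v$, and accept a proposed holder $j$ with probability $K_m(j,v)$. After a rejection, the current holder keeps the packet and draws again.

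**Coded delivery from $u$.** Fix an integer $Q>MP$. Partition $[0,1]$ into intervals of lengths $K_m(u,v)$, one for each $v$. Separately, partition it into $Q$ equal *cells*. A cell is *pure* if it lies within one interval, so fewer than $P$ cells are impure.

Give each item addressed to $v$, and each walk that stops at $v$, an independent uniform point in the interval of $v$. This assigns it to a cell. Each walk from $u$ now reaches a uniformly random cell, and each pure cell is a receiver located at one node. Node $u$ serves the $Q$ cells with the broadcast code of Lemma B.3, using one walk per coded packet.

A request *fails* if one of its items is addressed to an impure cell. It finishes the round with dummy data and no executions. The failed requests form the next round.

### C. The Replication Algorithm

Suppose every non-root function outputs one packet. Put $Q=4MP$ and $\varepsilon=(2Q)^{-1/k}$.

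For each function $m$ and host $v$, split the mass $\mu_m(v)$ into *full bins* of mass $1/Q$ and at most one smaller bin. An input of $m$ whose walk stops at $v$ is put in one of these bins, with probability proportional to mass. One round for one request is as follows.

1. Each source packet is sent on an independent Poisson number of walks, with mean $\varepsilon Q$.
2. A full bin that collects all input packets of its function in this round is *active*. It executes the function and, except at the root, sends the result on one walk.
3. If some root bin is active, one such bin sends its result to $d$ by walks. Otherwise a fresh round starts.

**Remarks.**

- In coded delivery, relays only forward packets. Coding takes place where an item is created, and decoding where it is used.
- Unlike the algorithm of [1], these algorithms need a solution of the flow program. The coded one also uses batches exponentially large in $Q$. We claim no delay guarantee.

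## V. Performance Analysis

Write $h_Q=\sum_{j=1}^Q1/j$.

**Theorem 2.** *For every network and service in the model of Section II, and every integer $Q>MP$,*
$$\frac{k\,\lambda_{\rm flow}}{1+(k-1)P}\le\lambda_{\rm sc}\le\lambda_{\rm mc}\le\lambda_{\rm flow},\tag{3}$$
$$\frac{k\,(1-MP/Q)\,\lambda_{\rm flow}}{1+(k-1)h_Q}\le\lambda_{\rm code}\le M\lambda_{\rm flow}.\tag{4}$$
*If every non-root function outputs one packet, then $\lambda_{\rm mc}\ge\lambda_{\rm flow}/\big(32(M+k)P^{1-1/k}\big)$.*

*Proof.* See Appendix B. ∎

The converse concerns the *uniform channel*. Here the $t$-th packet reaches exactly one of $P$ receivers, chosen uniformly and independently of the past. The identity $S_t$ of that receiver is then announced.

In an $(n,T)$ *anycast code*, the sender holds $n$ independent uniform messages of $k$ packets each. It sends $T$ packets, each an arbitrary function of the messages and the control history so far. Message $r$ is then assigned to a receiver $V_r$, which may depend on the entire control history. That receiver estimates the message from its own packets and the history.

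**Theorem 3.** *Fix $P$ and $k$. Consider $(n,T_n)$ anycast codes for the uniform channel, with $n\to\infty$, whose error probability averaged over the messages tends to zero. Then $y=\liminf T_n/(kn)$ satisfies*
$$y+\sqrt{\frac{2y\ln P}{k}}+\frac{\ln P}{k}\ge h_P.\tag{5}$$
*Moreover, for an absolute constant $c$ and all $P\ge16$,*
$$y\ge\Big(1-\frac1k\Big)\ln P-c\sqrt{\ln P\,\ln\ln P}.\tag{6}$$

*Proof.* See Appendix C. ∎

On the uniform channel, coded delivery can use $Q=P$ with no impure cells. It then achieves $y=(1+(k-1)h_P)/k$. Thus (5) is tight as $k\to\infty$ for every $P$. Bound (6) is tight to first order as $P\to\infty$ for every $k\ge2$, but it is informative only for very large $P$. The lower bound of 30 in the introduction comes from (5).

## VI. Conclusion

Assembling a request at one host conflicts with opportunistic forwarding. For tree services over i.i.d. packet broadcast channels, the worst-case cost is linear in the number of hosts for single-copy routing and logarithmic for coding, with leading coefficient $1-1/k$ in both cases.

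Several questions remain open: the exact capacity of a given network, the multi-copy law for larger intermediate results, and the best throughput under a delay constraint. The converse does not cover schemes that exploit undecoded signals or the algebraic structure of the functions.

## Appendix A: Proof of Theorem 1

The upper bounds follow from Theorem 2, with $Q=\lceil MP\ln P\rceil$ in part (c).

For the lower bounds, fix a section $\mathcal A$ of total size $k$. The network has a hub, $P$ servers and a destination.

- The hub holds all sources and is the only host of the functions in or below $\mathcal A$. It has one port, a uniform channel to the servers.
- The functions above $\mathcal A$ are hosted by the servers. Each server has $\xi_o$ ports that always reach the destination and no other node.
- Processing rates are large enough not to bind.

Then $\lambda_{\rm flow}=1/k$. Servers hear only the hub, and the hub hears nobody. A request can therefore be completed only if one server executes all its functions above $\mathcal A$, and hence decodes all $k$ packets of $\mathcal A$.

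Suppose $\lambda$ is supported. In $T$ slots, all but $o(n)$ of the $n=\lfloor\lambda T\rfloor$ released requests are completed, in expectation.

*Single-copy policies.* Call the first server to keep an $\mathcal A$-packet of a request its *home*. Completion needs one transmission that fixes the home and $k-1$ later ones that reach it. Each transmission for a request that already has a home reaches it with conditional probability $1/P$. Hence $T\ge(1+(k-1)P)(n-o(n))$, which proves (a).

*Multi-copy policies.* For each $\mathcal A$-packet, draw in advance the i.i.d. sequence of servers that its transmissions will reach. Let $a=\lfloor(P^{k-1}/2)^{1/k}\rfloor$. The probability that one server occurs among the first $a$ entries of all $k$ sequences of a request is at most $P(a/P)^k\le1/2$. Otherwise, completing the request takes at least $a+1\ge P^{1-1/k}/2$ transmissions. Hence $T\ge(n/2-o(n))P^{1-1/k}/2$, which proves (b).

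*Coded policies.* Give the hub all $\mathcal A$-payloads at time zero, and include all other payloads in the common randomness. Assign each completed request to a server that decoded its $\mathcal A$-packets, and assign the rest arbitrarily. This gives anycast codes with vanishing average error. So (6) holds with $y=1/(k\lambda)$, which proves (c).

*Independent links.* Let the hub instead reach each server independently with probability $p$, and put $\kappa=-P\ln(1-p)$. Now $\lambda_{\rm flow}=(1-e^{-\kappa})/k$.

Repeating a packet a Poisson$(\kappa)$ number of times on the uniform channel simulates one slot exactly. With probability tending to one, $T$ slots need only $\kappa T+o(T)$ repetitions. The multi-copy and coded rate bounds are therefore multiplied by $\kappa$. So is the single-copy bound, since a transmission fixes a home with probability at most $\kappa$ and reaches a given home with probability at most $\kappa/P$. Letting $\kappa\to0$ gives the same ratios. ∎

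## Appendix B: Proof of Theorem 2

### A. Three Lemmas

**Lemma B.1.** *A walk of commodity $m$ started from $\mu_m$ stops almost surely, with endpoint distribution $\mu_{m^+}$. On average it uses port $e$ at most $\beta_{e,m}/(\xi_m\lambda_{\rm flow})$ times.*

*Proof.* Let $\Pi$ be its substochastic transition matrix. Equation (1) reads $O_m=\xi_mx_m+O_m\Pi$, so $\xi_mx_m\sum_{i\ge0}\Pi^i\le O_m$. The expected number of visits to $v$ is thus at most $O_m(v)/(\xi_m\lambda_{\rm flow})$. This gives termination and the port bound. It also bounds the probability of stopping at $v$ by $\mu_{m^+}(v)$. Equality follows because both sum to one. ∎

A *procedure* completes $n$ requests almost surely by a sequence of steps. Each step is a transmission or an execution, chosen from the procedure's own past and its own random bits. It has *load* $\rho$ if, on average, it uses each port at most $\rho n/\lambda_{\rm flow}$ times and at most $\rho nR_v/\lambda_{\rm flow}$ operations at each node $v$.

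By Lemma B.1 and (2), the following conditions on expected values suffice for load $\rho$:
$$\#\{\text{walks of commodity }m\text{ from }u\}\le\rho n\xi_m\mu_m(u),\qquad\#\{\text{executions of }m\text{ at }v\}\le\rho n\mu_m(v).\tag{7}$$

**Lemma B.2.** *A procedure of load $\rho$ yields a policy of the same class that supports $\lambda=\lambda_{\rm flow}/\rho$.*

*Proof.* Work in frames. In frame $f$, every unfinished batch performs one step. The frame lasts $f$ slots, or longer if needed. At its end, start $\lfloor\lambda f/n\rfloor$ new batches, whose requests have been released by then.

The demand on a given port or processor in frame $f$, measured in slots, is a sum $L=\sum_bL_b$ of bounded nonnegative terms, one per batch. Summing over the ages of the batches gives $\mathbb EL\le f$.

Reveal the independent random bits of the batches at time zero, and follow the conditional mean of each $L_b$ as a martingale. At most $|\mathcal E|$ of these martingales change in one slot. By Cauchy–Schwarz,
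$$\operatorname{Var}L\le\max\{1,|\mathcal E|\}\sum_b\operatorname{Var}L_b=O(f).$$
Frame $f$ therefore overruns by $O(\sqrt f)$ slots on average, and the first $F$ frames exceed $F^2/2$ slots by $O(F^{3/2})$ on average.

These frames start $\lambda F^2/2-O(F)$ requests. Since the procedure has finite expected length, only $O(F)$ of them are unfinished on average. Markov's inequality for the total overrun completes the proof. ∎

The rate in the next lemma is a special case of [5, Proposition 4]. The phase structure is that of [7]. We include a proof of the zero-error form that we need.

**Lemma B.3.** *On the uniform channel with $Q$ receivers, a sender can deliver $a$ packets to each receiver without error, using XORs and $aQh_Q+o(a)$ transmissions on average.*

*Proof.* In phase $j=1,\dots,Q$, each $j$-set $J$ of receivers has a pool of $a_j=a/\binom Q{j-1}+o(a)$ packets that all its members must learn. Phase 1 starts with the original packets.

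The sender transmits $(1+o(1))a_jQ/(Q-j+1)$ uniformly random XORs of the pool. Let $L_{J,w}$ be the list received by $w$. Choose the $o(1)$ term to vanish slowly enough. Then, with probability tending to one, each list has $a_j/(Q-j+1)+o(a)$ entries, and any $Q-j+1$ lists determine the pool. A member of $J$ thus needs only the lists of the $Q-j$ nonmembers.

For a $(j+1)$-set $J'$, order the lists $L_{J'\setminus\{w\},w}$, $w\in J'$, and pad them to equal length. The pool of $J'$ consists of the $j$ XORs of consecutive lists. Its size is $a/\binom Qj+o(a)$. Each member of $J'$ knows one of the lists, so this pool gives it all the others.

In phase $Q$ there are no nonmembers, so decoding succeeds by backward induction. Phase $j$ takes
$$\binom Qj\frac{a_jQ}{Q-j+1}+o(a)=\frac{aQ}j+o(a)$$
transmissions. Failure has probability $o(1)$ and is visible in the control history. In that case, repeat each original packet until it arrives, at expected total cost $aQ^2$. ∎

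### B. The Leader–Follower Algorithm

Let $\theta_m$ be the probability that a non-root item $m$ is on the leader path. Descending from the root and using $\sum_{c:c^+=m}k_c\le k_m$ gives
$$\theta_m\ge k_m/k\ge\xi_m/k.\tag{8}$$
Whatever the leader path, the requests have independent placements with the law of Section IV-A. Per request, node $u$ launches on average $\theta_m\mu_m(u)$ leader walks of commodity $m$. It delivers on average $(\xi_m-\theta_m)\mu_m(u)K_m(u,v)$ packets to $v$. Executions and root walks satisfy (7) with $\rho=1$ in each round.

*Single-copy delivery.* An attempt at node $j$ is accepted with probability $K_m(j,v)$. The accepted moves form the walk conditioned to stop at $v$ (its Doob transform).

Let $G(u,j)$ be the expected number of visits to $j$ by an unconditioned walk from $u$. The conditioned walk visits $j$ on average $G(u,j)K_m(j,v)/K_m(u,v)$ times, and each visit takes $1/K_m(j,v)$ attempts. So a delivery uses each port at most $1/K_m(u,v)$ times as much as a walk from $u$.

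Summing over at most $P$ values of $v$, the total cost is at most that of $\mu_m(u)[\theta_m+(\xi_m-\theta_m)P]$ walks from $u$. By (7) and (8), the load is at most $(1+(k-1)P)/k$. Lemma B.2 gives the first inequality in (3).

*Coded delivery.* In a round of $n$ requests, the number of items $m$ at $u$ addressed to a given cell is binomial with mean $n\mu_m(u)/Q$. Pad all cells to the largest count, which adds $O(\sqrt n)$ on average. By Lemma B.3, node $u$ launches on average at most
$$n\mu_m(u)\big[\theta_m+(\xi_m-\theta_m)h_Q\big]+o(n)$$
walks of commodity $m$.

A request fails with probability at most $MP/Q$. The round sizes therefore sum to at most $n/(1-MP/Q)$ on average, and the expected number of rounds is $O(\ln n)$. For any $\delta>0$, the error term of a round of size $n'$ is at most $\delta n'+C_\delta$, so the error terms total $o(n)$. Apply (7), (8) and Lemma B.2, and let $n\to\infty$. This gives the first inequality in (4).

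### C. The Replication Algorithm

If $(M+k)\varepsilon>1/4$, then $P^{1/k}<4(M+k)$, and (3) already gives the claim. Assume otherwise.

Treat each source packet as a separate leaf. Then $k_m$ is the number of leaves in the subtree of $m$, and we put $k_o=k$. Let $n_m\le M+k$ be the number of vertices strictly below $m$.

Refine the random placement by drawing a bin for each function, with probability proportional to mass. For a full bin $s$ of $m$, let $g_m(s)$ be the probability that all bins in the subtree of $m$ are full, given that $m$ has bin $s$. We claim that, for distinct full bins $s,s'$ of $m$,
$$\varepsilon^{k_m}\big(g_m(s)-n_m\varepsilon\big)\le\Pr(s\text{ active})\le\varepsilon^{k_m},\qquad\Pr(s,s'\text{ active})\le\varepsilon^{2k_m}.\tag{9}$$

We use induction from the leaves. Let $c$ be a child of $m$. If $c$ is a leaf, it reaches each full bin independently with probability $1-e^{-\varepsilon}\in[\varepsilon(1-\varepsilon),\varepsilon]$. Put $\hat g_c=1$ in this case.

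If $c$ is a function, let $K(u,s)$ be the probability that a walk from its bin $u$ is put in $s$. Since $\mu_cK_c=\mu_m$, we have $\sum_{u\text{ full}}K(u,s)\le1$. Put $\hat g_c(s)=\sum_{u\text{ full}}g_c(u)K(u,s)$.

Each active bin launches only one walk. By the union bound and (9), $c$ reaches $s$ with probability at most $\varepsilon^{k_c}$, and reaches both $s$ and $s'$ with probability at most $\varepsilon^{2k_c}$. By Bonferroni's inequality, it reaches $s$ with probability at least
$$\varepsilon^{k_c}(\hat g_c(s)-n_c\varepsilon)-\tfrac12\varepsilon^{2k_c}\ge\varepsilon^{k_c}\big(\hat g_c(s)-(n_c+1)\varepsilon\big).$$
Different children are independent, and $g_m(s)=\prod_c\hat g_c(s)$. Multiplying the bounds proves (9).

Each function has a non-full bin with probability at most $P/Q$. Hence $Q^{-1}\sum_{s\text{ full}}g_o(s)\ge3/4$. Since $Q\varepsilon^k=1/2$, Bonferroni's inequality shows that a round succeeds with probability at least
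$$\tfrac12\big(\tfrac34-\tfrac14\big)-\tfrac12\big(\tfrac12\big)^2=\tfrac18.$$
By (9), one round satisfies (7) with $\rho=\varepsilon Q$. By Wald's identity, the load is at most $8\varepsilon Q\le32MP^{1-1/k}$. Lemma B.2 gives the claim.

### D. Upper Bounds

Fix a control history of $T$ slots. Form a graph with an arc $i(e)\to(e,S)$ whose capacity is the number of slots with $S_e=S$. Add arcs of infinite capacity from $(e,S)$ to each node of $S$. For $\Omega\subseteq\mathcal N$, let $c(\Omega)$ count the port–slot pairs with $i(e)\in\Omega$ and $S_e\not\subseteq\Omega$. This is the cut capacity of $\Omega$.

For a completed request $r$, let $U_{r,m}$ be the set of nodes that created its item $m$. We construct probability vectors $z_{r,m}$ on $U_{r,m}$ from the root down, starting with $z_{r,o^+}$ concentrated at $d$.

Every node in the support of $z_{r,m^+}$ decoded item $m$ of request $r$. By independence of the payloads, at most $c(\Omega)$ packets created only inside $\Omega$ can be decoded outside it. Hence
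$$\xi_m\sum_rz_{r,m^+}(\Omega^c)\le c(\Omega)+\xi_m\,\#\{r:U_{r,m}\not\subseteq\Omega\}.$$
This is the max-flow min-cut condition for the following problem: request $r$ supplies $\xi_m$ units anywhere in $U_{r,m}$, and node $v$ demands $\xi_m\sum_rz_{r,m^+}(v)$ units. Take a feasible flow, and let $\xi_mz_{r,m}$ be the supplies of request $r$.

Average these flows over histories and divide by $MT$. The flow of each commodity through $(e,S)$ is then at most $\Pr(S_e=S)/M$. This solves (1)–(2) with $\beta_{e,m}=1/M$, where unused transmissions leave the packet at its sender. Letting $T\to\infty$ gives $\lambda_{\rm code}\le M\lambda_{\rm flow}$.

For an uncoded policy, count for commodity $m$ only the slots in which the port carried that commodity. The choice precedes the channel outcome, so the mean arc capacity is $T\beta_{e,m}\Pr(S_e=S)$ with $\sum_m\beta_{e,m}\le1$. Dividing by $T$ gives $\lambda_{\rm mc}\le\lambda_{\rm flow}$. ∎

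## Appendix C: Proof of Theorem 3

We track a potential that measures the work remaining for a given assignment. It is an entropy form of the permutation bound of [5], [6]. The bias caused by choosing the assignment adaptively is controlled by mutual information, in the spirit of Russo and Zou [10]. This alone gives (5).

For (6), a message enters the potential only when its receiver becomes somewhat predictable. This makes the bias negligible. The main task is to show that, at that moment, about $k-1$ packets of the message remain to be delivered.

Let $\mathcal F_t$ be the control history after $t$ transmissions, with all common randomness included in $\mathcal F_0$. Let $W_E$ denote the messages indexed by a set $E$, and $X_t$ the $t$-th packet. We use two kinds of information quantities:

- $H$ and $I$ refer to the payloads for a *fixed* history, and are measured in packets.
- $\mathsf H$ and $\mathsf I$ refer to the randomness of the history, and are measured in nats.

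### A. The Potential

Order the receivers uniformly at random, independently of everything else. Let $B_j$ be the set of the first $j$ receivers, and $Y_j^t$ the packets they have received by time $t$. For a partial assignment $a$ of messages to receivers, let $E_j(a)$ be the set of messages assigned to $B_j$. For $J\le P$, define
$$\Phi_t(a)=\sum_{j=1}^J\frac Pj\,H\big(W_{E_j(a)}\mid W_{E_{j-1}(a)},Y_j^t\big).$$
For the final assignment $V=(V_r)_r$, Fano's inequality gives $\mathbb E\Phi_T(V)=o(n)$, since $P$ and $k$ are fixed.

**Lemma C.1.** *If $a$ is a function of $\mathcal F_T$ and $\iota=\mathsf I(a;S_t\mid\mathcal F_{t-1})$, then*
$$\mathbb E[\Phi_{t-1}(a)-\Phi_t(a)]\le1+\sqrt{2\iota}+\iota.$$

*Proof.* The decrease equals $\sum_j(P/j)\mathbf 1\{S_t\in B_j\}\,d_j$, where
$$d_j=I(W_{E_j};X_t\mid W_{E_{j-1}},Y_j^{t-1})\le H(X_t\mid W_{E_{j-1}},Y_{j-1}^{t-1})-H(X_t\mid W_{E_j},Y_j^{t-1}).$$
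Thus $d_j\ge0$ and $\sum_jd_j\le1$. The $d_j$ depend only on $a$, $\mathcal F_{t-1}$ and the ordering.

Condition on $(a,\mathcal F_{t-1})$, and let $\nu$ be the conditional law of $S_t$. The expected decrease is at most $z=\mathbb EZ^*$, where $Z_j=P\nu(B_j)/j$ and $Z^*=\max_{j\le P}Z_j$.

The sequence $Z_P=1,Z_{P-1},\dots,Z_1$ is a martingale. Moreover, $\mathbb E[Z_1\ln Z_1]$ equals the relative entropy $\Delta$ of $\nu$ from the uniform law. Integrating Doob's inequality $\Pr(Z^*\ge s)\le s^{-1}\mathbb E[Z_1;Z^*\ge s]$ over $s\ge1$, and then using Jensen's inequality, gives
$$z\le1+\mathbb E[Z_1\ln Z^*]\le1+\Delta+\ln z.$$
This is a maximal inequality of Harremoës [11]. Since $z-\ln z$ increases for $z\ge1$ and $\ln(1+s+s^2/2)\le s$, it implies $z\le1+\sqrt{2\Delta}+\Delta$. Finally, $\mathbb E\Delta=\iota$, and concavity proves the lemma. ∎

To prove (5), take $J=P$ and $a=V$. Then $\mathbb E\Phi_0(V)=knh_P$, and the mutual informations sum over $t$ to at most $n\ln P$. Lemma C.1 and Cauchy–Schwarz give
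$$knh_P-o(n)\le T+\sqrt{2Tn\ln P}+n\ln P,$$
which yields (5).

For (6), we may assume that $k\ge2$ and that $P$ exceeds a large absolute constant. Put
$$\ell=1+\ln P,\qquad J=\Big\lfloor\frac P{3\ell^6}\Big\rfloor,\qquad\alpha=\frac JP,\qquad\gamma=\frac k\ell.$$
We may also assume $T\le kn\ell$, since larger values of $T$ already satisfy the bound.

### B. Committing Messages

Let $q_{r,t}(v)=\Pr(V_r=v\mid\mathcal F_t)$. Message $r$ is *committed* at time
$$\tau_r=\min\{t\ge0:q_{r,t}(V_r)\ge\alpha\}\le T.$$
Let $a^t$ be the restriction of $V$ to $\{r:\tau_r\le t\}$. Thus $a^{-1}$ is empty and $a^T=V$.

Call a pair $(r,v)$ *new at $t$* if $t$ is the first time that $q_{r,t}(v)\ge\alpha$. Given $\mathcal F_t$, knowing $a^t$ is equivalent to knowing the indicators $\mathbf 1\{V_r=v\}$ for all pairs that were new at some time up to $t$. A bit with mean $q\ge\alpha$ has entropy at most $q\ln(e/\alpha)$. Therefore
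$$\mathsf H(a^t\mid\mathcal F_t)-\mathsf H(a^{t-1}\mid\mathcal F_t)\le\ln\frac e\alpha\;\mathbb E\sum_{(r,v)\text{ new at }t}q_{r,t}(v)=\ln\frac e\alpha\;\mathbb E\,\#\{r:\tau_r=t\}.$$
Summing over $t=0,\dots,T$ and regrouping gives
$$\sum_{t=1}^T\mathsf I(a^{t-1};S_t\mid\mathcal F_{t-1})\le\Gamma:=n\ln(e/\alpha).$$

Let $\Sigma=\sum_{t=0}^T[\Phi_t(a^t)-\Phi_t(a^{t-1})]$ be the total change of the potential due to commitments. The potential starts at zero and ends at $\Phi_T(V)$. Applying Lemma C.1 to $a^{t-1}$ at each time $t$ gives
$$\mathbb E\Sigma\le T+\sqrt{2T\Gamma}+\Gamma+o(n).\tag{10}$$

### C. The Cost of Commitments

Write $B=B_J$ and $Y^t=Y_J^t$, with $Y^{-1}$ empty. We first isolate the messages about which $B$ has substantial information. Put
$$f_t(D)=I(W_D;Y^t)-\gamma|D|.$$
Let $D^{-1}=\emptyset$, and let $D^t$ maximize $f_t$ over the supersets of $D^{t-1}$, with ties broken by a fixed rule. Then $D^t$ depends only on $\mathcal F_t$ and the set $B$.

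Since $f_t(D^t)\ge f_{t-1}(D^{t-1})\ge\dots\ge0$, we have $\gamma|D^T|\le H(Y^T)$. The set $B$ receives $\alpha T$ packets on average, so
$$\mathbb E|D^T|\le\alpha T/\gamma\le\alpha n\ell^2.\tag{11}$$

For a set $E$ of messages, define its *slack*
$$\sigma_t(E)=f_t(D^t)-f_t(D^t\cup E)=\gamma|E\setminus D^t|-I(W_E;Y^t\mid W_{D^t})\ge0.$$
The slack does not increase with $t$. To see this, split $E\setminus D^t$ into $E'\subseteq D^{t+1}$ and $E''=E\setminus D^{t+1}$. Then
$$\sigma_t(E)=\sigma_t(E')+\gamma|E''|-I(W_{E''};Y^t\mid W_{D^t\cup E'})\ge\sigma_{t+1}(E).$$
Here we used $\sigma_t(E')\ge0$ and independence of the messages. By independence, the last mutual information can only grow when $Y^t$ and $D^t\cup E'$ are enlarged to $Y^{t+1}$ and $D^{t+1}$.

Call message $r$ *fresh* if $r\notin D^{\tau_r-1}$.

**Lemma C.2.** *$\displaystyle\mathbb E\Sigma\ge(k-1-\gamma)\,\frac{h_J}\alpha\sum_r\Pr(V_r\in B,\ r\text{ fresh})$.*

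*Proof.* Write $E_j^t=E_j(a^t)$ and $G_j^t=H(W_{E_j^t}\mid W_{E_j^{t-1}},Y_j^t)$. By the chain rule, the commitments at time $t$ change the $j$-th entropy in $\Phi_t$ by
$$G_j^t-H(W_{E_{j-1}^t}\mid W_{E_{j-1}^{t-1}},Y_j^t)\ge G_j^t-G_{j-1}^t.$$
Put $w_j=P/j$ for $j\le J$ and $w_{J+1}=0$. Summation by parts gives
$$\Sigma\ge\sum_{j=1}^J(w_j-w_{j+1})\sum_{t=0}^TG_j^t.\tag{12}$$

Fix $j$ and drop it from the notation $E_j^t$. Let $C^t=E^t\setminus(E^{t-1}\cup D^{t-1})$. These are the fresh messages committed to $B_j$ at time $t$. The observation $Y^t$ contains $Y_j^t$ and has at most one packet more than $Y^{t-1}$. Hence
$$\begin{aligned}
G_j^t&\ge H(W_{C^t}\mid W_{E^{t-1}\cup D^{t-1}},Y^t)\\
&\ge k|C^t|-\mathbf 1\{C^t\ne\emptyset\}-I(W_{C^t};Y^{t-1}\mid W_{E^{t-1}\cup D^{t-1}})\\
&\ge(k-1-\gamma)|C^t|+\sigma_{t-1}(E^t)-\sigma_{t-1}(E^{t-1})\\
&\ge(k-1-\gamma)|C^t|+\sigma_t(E^t)-\sigma_{t-1}(E^{t-1}).
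\end{aligned}$$
The slack terms telescope to $\sigma_T(E^T)\ge0$. So $\sum_tG_j^t$ is at least $k-1-\gamma$ times the number of fresh messages assigned to $B_j$.

In (12), a fresh message whose receiver is in position $j\le J$ therefore contributes $(k-1-\gamma)w_j$. Freshness depends only on $\mathcal F_T$ and the set $B$. Given these, the position of any member of $B$ is uniform on $\{1,\dots,J\}$, and its mean weight is $h_J/\alpha$. ∎

### D. Most Messages Are Fresh

**Lemma C.3.** *$\displaystyle\sum_r\Pr(V_r\in B,\ r\text{ not fresh})\le\alpha n/\ell$.*

*Proof.* Fix $r$, and put $\bar q(v)=\min\{\alpha,\max_tq_{r,t}(v)\}$ and $\bar q(B)=\sum_{v\in B}\bar q(v)$.

If $r$ is not fresh, it first enters $D^t$ at a time $t<\tau_r$, when $q_{r,t}(V_r)<\alpha$. The event that $r$ first enters at time $t$ is determined by $(\mathcal F_t,B)$. Given $(\mathcal F_t,B)$, the law of $V_r$ is $q_{r,t}$. Summing over $t$,
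$$\Pr(V_r\in B,\ r\text{ not fresh})\le\mathbb E\big[\mathbf 1\{r\in D^T\}\,\bar q(B)\big].\tag{13}$$

To bound the second moment of $\bar q(B)$, let $U_t=\sum_v\max_{s\le t}q_{r,s}(v)$ and $U_{-1}=0$. By Doob's inequality, a $[0,1]$-valued martingale started at $q$ has expected maximum at most $q+q\ln(1/q)$. Summing over $v$ gives
$$\mathbb E[U_T-U_{t-1}\mid\mathcal F_t]\le1+\ln P=\ell.$$
In particular, $\mathbb EU_T\le\ell$. As in the energy inequality [12], the bound
$$U_T^2\le2\sum_t(U_t-U_{t-1})(U_T-U_{t-1})$$
then gives $\mathbb EU_T^2\le2\ell^2$.

The set $B$ is independent of the history. It contains a given receiver with probability $\alpha$, and a given pair with probability at most $\alpha^2$. Since $\bar q\le\alpha$ and $\sum_v\bar q(v)\le U_T$,
$$\mathbb E\,\bar q(B)^2\le\alpha^2\,\mathbb EU_T+\alpha^2\,\mathbb EU_T^2\le3\alpha^2\ell^2.$$

Apply Cauchy–Schwarz to (13), and again to the sum over $r$. By (11), that sum is at most
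$$\sqrt3\,\alpha\ell\sqrt{n\,\mathbb E|D^T|}\le\alpha n\ell^2\sqrt{3\alpha}\le\alpha n/\ell.\qquad∎$$

### E. Completing the Proof

Since $\Pr(V_r\in B)=\alpha$, inequality (10) and Lemmas C.2 and C.3 give
$$T+\sqrt{2T\Gamma}+\Gamma+o(n)\ge n\Big(k-1-\frac k\ell\Big)\Big(1-\frac1\ell\Big)h_J.$$
Here $h_J\ge\ln P-O(\ln\ell)$, $\Gamma=O(n\ln\ell)$ and $T\le kn\ell$, with absolute constants. Dividing by $kn$ and letting $n\to\infty$ gives
$$y\ge\Big(1-\frac1k\Big)\ln P-O\big(\sqrt{\ell\ln\ell}\big),$$
which is (6). ∎
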